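# The Exact Worst-Case Convergence Factor of Consistently Ordered Splittings for the Positive Definite Second-Order Cone Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Yang proved that the matrix splitting method with a regular splitting converges linearly, at an unspecified rate, for the second-order cone linear complementarity problem with a symmetric positive definite matrix $M$. Under their hypotheses we find the best factor by which the objective error contracts at every step. Our main result concerns block consistently ordered $M$ and regular block triangular splittings with symmetric diagonal blocks. For these we determine the worst-case R-linear factor exactly, without strict complementarity. Every larger factor is valid from the first iteration, with a constant independent of the vector $q$ and the starting point. In particular, Young's formulas for the rate and the optimal parameter of block SOR hold unchanged in the worst case over $q$. Conversely, on every block pattern that is not consistently ordered, the constraints can make block SOR strictly slower. For an arbitrary symmetric positive definite $M$ with condition number $\kappa$, we deduce that the projected heavy ball method converges globally with R-linear factor at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

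**Key words.** second-order cone, linear complementarity problem, regular splitting, consistent ordering, successive overrelaxation, convergence factor

**AMS subject classifications.** 90C33, 65K05, 65F10

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ be symmetric and positive definite, and let $q\in\mathbb R^n$. The second-order cone linear complementarity problem (SOCLCP) asks for a vector $x$ with

$$x\in\mathcal K,\qquad Mx+q\in\mathcal K,\qquad \langle x,Mx+q\rangle=0. \tag{1.1}$$

Here $\mathcal K$ is a Cartesian product of second-order cones

$$\mathcal K^l=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{l-1}:\|\bar x\|\le x_1\}.$$

Since $\mathcal K^1=\mathbb R_+$, the classical linear complementarity problem (LCP) is included. The unique solution $x^*$ of (1.1) minimizes $f(x)=\frac12\langle x,Mx\rangle+\langle q,x\rangle$ over $\mathcal K$.

A matrix splitting method writes $M=B+C$ and solves a sequence of complementarity problems with the simpler matrix $B$. Hayashi, Yamaguchi, Yamashita, and Fukushima [4] introduced it for the SOCLCP. Extending work of Luo and Tseng [8], Zhang and Yang [13, Theorem 3.10] proved linear convergence for every regular splitting, even with inexact subproblems. Their estimate starts at an unspecified iteration, and its factor depends on the solution. Global linear rates are known for feasible descent methods [11] and for cyclic block coordinate descent [6], but the resulting iteration counts grow at least linearly with the condition number. A recent R-linear result for a safeguarded acceleration of projected splittings for the LCP is given in [14].

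Much more is known for linear equations. When $M$ is consistently ordered, the theory of Young [12] and its block version [1, 10] give the exact rate of successive overrelaxation (SOR) and its optimal parameter. With that parameter, the dependence on the condition number drops to a square root. Cryer [2] carried this theory over to the LCP at strictly complementary solutions, where the iteration eventually becomes linear. Local rates of inertial methods have been obtained under a similar nondegeneracy condition [7]. Such arguments do not apply when the active set keeps changing, and they do not control the iterations before it settles.

We first strengthen the theorem of [13] under its own hypotheses. The error in $f$ contracts at every step by an explicit factor, which does not depend on $q$ or $\mathcal K$ and cannot be lowered (Theorem 3.2).

A one-step estimate can miss the effect of overrelaxation entirely. Our main result, Theorem 3.7, captures that effect. Suppose that $M$ is block consistently ordered and that the splitting is regular, with $B$ the sum of the strictly block lower triangular part of $M$ and a symmetric block diagonal matrix. Then the worst R-linear factor over all $q$ and all starting points is exactly

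$$\rho_*=\max\Big\{\operatorname{spr}(B^{-1}C),\ \max_i\operatorname{spr}(B_{ii}^{-1}C_{ii})\Big\}.$$

No nondegeneracy is assumed. For each $\rho>\rho_*$ the relative error in $f$ after $r$ steps is at most $c\rho^{2r}$, with one constant $c$ for all $q$ and all starting points. Subproblem errors are allowed if their relative tolerance decreases geometrically. We know of no earlier result of this kind, even for the classical LCP.

The proof uses Young's diagonal similarity to build a Lyapunov function. Testing the optimality condition against a weighted difference of consecutive errors is a device familiar from the analysis of momentum methods; compare [5]. The additional ingredient is an inequality for three complementary pairs (Lemma 3.1). It shows that the cones perturb the decay of the Lyapunov function by relative amounts whose sum is bounded independently of $q$.

Section 2 states the algorithm and the class of splittings. Section 3 contains the convergence analysis. Section 4 treats block SOR, shows that consistent ordering is necessary for constraints never to slow it, and gives an application to arbitrary positive definite matrices. Section 5 concludes.

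**Notation.** The spectral radius is $\operatorname{spr}(\cdot)$, and $\preceq$ is the semidefinite order. For $A\succ0$ we write $\|x\|_A^2=\langle x,Ax\rangle$ and use the same symbol for the induced matrix norm. We fix a partition $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_m$, in which each $\mathcal K_i$ is a second-order cone or a product of several, and we partition vectors and matrices accordingly. For $S\subset\{1,\dots,m\}$, the corresponding principal block submatrix of $A$ is $A_{SS}$. A pair of vectors is *complementary* if both lie in the cone and they are orthogonal. Such a pair is also complementary in each factor of the cone.

## 2. The general matrix splitting algorithm

A splitting $M=B+C$ is *regular* if the smallest eigenvalue $\gamma$ of the symmetric part of $B-C$ is positive. All splittings below are regular. We study the algorithm of [13], written in complementarity form.

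**Algorithm 1.** Fix $0\le\zeta<\gamma/2$ and $x^0\in\mathcal K$. For $r=0,1,\dots$, compute $x^{r+1}$ such that $x^{r+1}$ and

$$y^{r+1}:=Bx^{r+1}+Cx^r+q-h^r \tag{2.1}$$

are complementary, where the error $h^r$ satisfies $\|h^r\|\le\zeta\|x^{r+1}-x^r\|$.

The iteration is *exact* if every $h^r$ is zero. Since $2B=M+(B-C)$ is positive definite, the exact iterates exist and are unique. Their *worst-case factor* is

$$\rho_{\mathcal K}(B,C):=\sup_{q\in\mathbb R^n,\ x^0\in\mathcal K}\ \limsup_{r\to\infty}\|x^r-x^*\|^{1/r}.$$

Write $M=D+L+L^\top$, with $D$ block diagonal and $L$ strictly block lower triangular. Given a graph $G$ on $\{1,\dots,m\}$, we say that $M$ has *pattern* $G$ if $M_{ij}=0$ for all distinct nonadjacent $i,j$.

**Definition 2.1** (see [10, 12]). The graph $G$ is *consistently ordered* if there are integers $\ell_1,\dots,\ell_m$ such that

$$\ell_i=\ell_j+1\quad\text{whenever } i>j \text{ are adjacent}. \tag{2.2}$$

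A matrix with such a pattern is also called consistently ordered. We normalize the levels so that $0\le\ell_i\le\ell$, where $\ell\le m-1$.

Examples are all block tridiagonal matrices and all matrices with a bipartite pattern in red-black order. In the latter case, which includes every matrix with $m=2$, one can take $\ell=1$.

**Definition 2.2.** A regular splitting of a consistently ordered matrix is an *ordered splitting* if

$$B=P+L,\qquad C=R+L^\top,$$

where $P$ and $R$ are symmetric and block diagonal with $P+R=D$. For such a splitting we put

$$\rho_*:=\max\{\operatorname{spr}(B^{-1}C),\operatorname{spr}(P^{-1}R)\},\qquad \mu:=\operatorname{spr}\big(D^{-1}(L+L^\top)\big).$$

Regularity here means $P\succ D/2$. Block SOR is the choice $P=D/\omega$ with $0<\omega<2$. Taking $m=1$ shows that every regular splitting with symmetric $B$ is also ordered.

## 3. Convergence analysis

### 3.1. Preliminary properties

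Put $g^*=Mx^*+q$ and $u^r=x^r-x^*$. Since $\langle g^*,x^*\rangle=0$, the objective error is

$$E_r:=f(x^r)-f(x^*)=\tfrac12\|u^r\|_M^2+\langle g^*,x^r\rangle, \tag{3.1}$$

and both terms are nonnegative. Equation (2.1) becomes

$$Bu^{r+1}+Cu^r=y^{r+1}-g^*+h^r. \tag{3.2}$$

By the equality case of the Cauchy–Schwarz inequality (see also [13, Lemma 3.2]), two nonzero complementary vectors in $\mathcal K^l$ have the form

$$x=x_1(1,w),\qquad y=y_1(1,-w),\qquad \|w\|=1. \tag{3.3}$$

For $l=1$ no such pair exists. We also use the elementary bound

$$\big\|\,a/\|a\|-b/\|b\|\,\big\|\le 2\|a-b\|/\|b\|\qquad(a,b\ne0). \tag{3.4}$$

Let $\chi(t)=\min\{t,1/t\}$ for $t>0$, and let $\chi(0)=0$. If $a\ge1$ and $0\le t\le a$, then $t\le a^2\chi(t)$.

**Lemma 3.1.** *Let $(x^*,g^*)$, $(x,y)$, and $(x',y')$ be any complementary pairs in $\mathcal K^l$. Suppose that $x,x'$ are within $\delta>0$ of $x^*$ and that $y,y'$ are within $\delta$ of $g^*$. Put*

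$$s_1=g_1^*,\qquad s_2=g_1^*-\|\bar g^*\|,\qquad \psi=\chi(s_1/\delta)+\chi(s_2/\delta).$$

*Then for all $\rho\in[0,1]$,*

$$\Delta:=\rho(1-\rho)\langle g^*,x\rangle-\langle y',\rho x+(1-\rho)x^*\rangle\le26\,\psi\,\delta^2 .$$

*Proof.* The cone is self-dual, so $\Delta\le\langle g^*,x\rangle$. If $s_1\le4\delta$, then

$$\langle g^*,x\rangle=\langle g^*,x-x^*\rangle\le\sqrt2\,s_1\delta\le16\sqrt2\,\psi\delta^2,$$

which suffices. We may therefore assume that $s_1>4\delta$ and $x\ne0$. Then $y,y'\neq0$, and $(x,y)$ has the form (3.3). Since $y_1=\|\bar y\|$, we have $s_2\le2\delta$ and hence $\|\bar g^*\|\ge s_1/2$. Let $w^*=-\bar g^*/\|\bar g^*\|$. Applying (3.4) to $\bar y$ and $\bar g^*$ gives

$$\langle g^*,x\rangle=x_1\Big(s_2+\tfrac12\|\bar g^*\|\,\|w-w^*\|^2\Big)\le x_1\big(s_2+4\delta^2/s_1\big)\le4x_1\psi\delta .$$

If $x_1^*\le\delta$, then $x_1\le2\delta$ and we are done.

It remains to consider $x_1^*>\delta$. Now $x^*$ and $x'$ are nonzero too. All three pairs have the form (3.3), with unit vectors $w^*$, $w$, and $w'$, and

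$$2\Delta=\rho(1-\rho)\,s_1x_1\|w-w^*\|^2-\rho\,y_1'x_1\|w'-w\|^2-(1-\rho)\,y_1'x_1^*\|w'-w^*\|^2 .$$

If the products $s_1x_1$, $y_1'x_1$, and $y_1'x_1^*$ are all replaced by $s_1x_1^*$, the right side becomes

$$-s_1x_1^*\,\|w'-\rho w-(1-\rho)w^*\|^2\le0 .$$

Let $s=\max\{s_1,x_1^*\}$. Each replacement changes the product by at most $3s\delta$. By (3.4), both $\|w-w^*\|$ and $\|w'-w^*\|$ are at most $2\delta/s$, so $\|w'-w\|\le4\delta/s$. Therefore

$$2\Delta\le3s\delta\,(1+16)\,\delta^2/s^2\le51\,\delta^3/s_1\le51\,\psi\delta^2. \qquad\square$$

### 3.2. Global linear convergence

In this subsection the regular splitting is arbitrary. Define

$$\theta:=\max\left\{\frac{\|Cd+h\|_{M^{-1}}}{\|Bd-h\|_{M^{-1}}}:\ \|d\|=1,\ \|h\|\le\zeta\right\}.$$

**Theorem 3.2.** *We have $\theta<1$, and every sequence generated by Algorithm 1 satisfies*

$$E_{r+1}\le\theta^2E_r\qquad\text{for all } r\ge0 .$$

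*Equality holds with $r=0$ and $E_0>0$ for some $q$, $x^0$, and admissible $h^0$. If $\zeta=0$, then $\theta=\|B^{-1}C\|_M$.*

*Proof.* Let $\|h\|\le\zeta\|d\|$ and $v=Cd+h$, so that $Bd-h=Md-v$. Put

$$a=\tfrac12\|v\|_{M^{-1}}^2,\qquad b=\tfrac12\|d\|_M^2-\langle v,d\rangle .$$

Then $a+b=\frac12\|Bd-h\|_{M^{-1}}^2$, and

$$2b=\langle d,(B-C)d\rangle-2\langle h,d\rangle\ge(\gamma-2\zeta)\|d\|^2 .$$

By compactness, $\theta$ is well defined and less than one. By homogeneity, $(1-\theta^2)a\le\theta^2b$.

Now take $d=x^{r+1}-x^r$ and $h=h^r$. Then $\nabla f(x^{r+1})=y^{r+1}+v$. For $z\in\mathcal K$ we have $\langle y^{r+1},z-x^{r+1}\rangle\ge0$, so

$$f(z)-f(x^{r+1})\ge\langle v,z-x^{r+1}\rangle+\tfrac12\|z-x^{r+1}\|_M^2 .$$

The right side is at least $-a$, so $z=x^*$ gives $E_{r+1}\le a$. The choice $z=x^r$ gives $E_r-E_{r+1}\ge b$. Hence $(1-\theta^2)E_{r+1}\le\theta^2(E_r-E_{r+1})$, which is the asserted inequality.

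For equality, let $(d,h)$ attain the maximum, take $x^*\in\operatorname{int}\mathcal K$, and put $q=-Mx^*$. For small $t>0$, the vectors $x^1=x^*+tM^{-1}v$, $x^0=x^1-td$, and $h^0=th$ form a step of Algorithm 1 with $y^1=0$. For this step $E_1=t^2a$ and $E_0=t^2(a+b)$.

Finally, if $\zeta=0$, then $\theta=\|M^{-1/2}CB^{-1}M^{1/2}\|=\|M^{1/2}B^{-1}M^{1/2}-I\|=\|B^{-1}C\|_M$. $\square$

The next lemma provides our lower bounds.

**Lemma 3.3.** *Let $S\subset\{1,\dots,m\}$ be nonempty. For some $q$ and $x^0$, the exact iterates satisfy*

$$\limsup_{r\to\infty}\|u^r\|^{1/r}=\operatorname{spr}(B_{SS}^{-1}C_{SS}).$$

*Proof.* Choose $x^*$ with interior blocks on $S$ and zero blocks elsewhere. Choose $g^*$ with zero blocks on $S$ and interior blocks elsewhere, and put $q=g^*-Mx^*$. The splitting $(B_{SS},C_{SS})$ of $M_{SS}$ is regular, so $T=-B_{SS}^{-1}C_{SS}$ is a contraction in the $M_{SS}$-norm by Theorem 3.2.

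Define $u^r$ to vanish outside $S$, with $u_S^r=T^ru_S^0$. If $u^0$ is small, then $x^*+u^{r+1}$ and $g^*+Bu^{r+1}+Cu^r$ are complementary for every $r$. Thus the points $x^*+u^r$ are the exact iterates. By Gelfand's formula, a small multiple of some coordinate vector is a suitable $u_S^0$. $\square$

### 3.3. The exact convergence factor

From now on in this section, the splitting is ordered. We assume $C\ne0$, since otherwise one exact step solves the problem. Theorem 3.2 and the inequalities $P\pm R\succ0$ give $\rho_*<1$.

Conjugation by $\Sigma=\operatorname{diag}((-1)^{\ell_i}I)$ fixes block diagonal matrices and changes the sign of $L+L^\top$. It follows that $\mu<1$ and that the extreme eigenvalues of $D^{-1}M$ are $1\pm\mu$. In particular,

$$(1-\mu)D\preceq M\preceq2D. \tag{3.5}$$

For $0<\rho\le1$, define

$$W=\operatorname{diag}(\rho^{\ell-\ell_i}I),\qquad H=W(\rho B+C),\qquad A_\rho=\rho P+R+\sqrt\rho\,(L+L^\top).$$

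Condition (2.2) gives

$$(\rho WL)^\top=WL^\top,\qquad H=W^{1/2}A_\rho W^{1/2}. \tag{3.6}$$

Thus $H$ is symmetric. Our Lyapunov function, which depends on $\rho$, is

$$V_r:=\langle u^r,Hu^r\rangle+2\rho\,\langle Wg^*,x^r\rangle .$$

For $\rho=1$ it equals $2E_r$. It stays comparable to $E_r$ as long as $\rho>\rho_*$.

**Lemma 3.4.** *We have $\rho_*>0$, and for $\rho_*<\rho\le1$,*

$$\tfrac12\,\rho^{\ell}\big(\sqrt\rho-\sqrt{\rho_*}\big)^2E_r\le V_r\le\frac4{1-\mu}E_r . \tag{3.7}$$

*Moreover, $H\succ0$ and $\rho P-R\succ0$.*

*Proof.* The definition of $\rho_*$ gives $R\preceq\rho_*P$, and hence $\rho P-R\succ0$. The symmetric matrix $A_\rho$ is similar to $\rho B+C$, which is nonsingular for $\rho>\rho_*$. Since $A_1=M$, continuity shows that $A_\rho\succ0$ on $(\rho_*,1]$.

Suppose that $\rho_*=0$. Then $R=0$, and letting $\rho\to0$ in $A_\rho/\sqrt\rho$ gives $L+L^\top\succeq0$. This matrix has trace zero, so $L=0$. Hence $C=0$, which was excluded.

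Put $t=\sqrt\rho$ and $t_*=\sqrt{\rho_*}$. Since $A_{\rho_*}\succeq0$ and $R\preceq t_*^2P$,

$$A_\rho=\frac t{t_*}A_{\rho_*}+(t-t_*)\Big(tP-\frac R{t_*}\Big)\succeq(t-t_*)^2P\succeq\tfrac12(t-t_*)^2D .$$

Also $A_\rho\preceq A_\rho+\Sigma A_\rho\Sigma=2(\rho P+R)\preceq2D$. The diagonal blocks of $W$ are scalars in $[\rho^\ell,1]$. So (3.5) and (3.6) yield

$$\tfrac14\rho^\ell(t-t_*)^2M\preceq H\preceq\frac2{1-\mu}M .$$

Each block contributes a nonnegative amount to $\langle g^*,x^r\rangle$, so

$$\rho^\ell\langle g^*,x^r\rangle\le\langle Wg^*,x^r\rangle\le\langle g^*,x^r\rangle .$$

Now (3.7) follows from (3.1) and $(t-t_*)^2\le\rho$. $\square$

**Lemma 3.5.** *For $\rho_*<\rho\le1$ and $r\ge0$,*

$$V_{r+1}\le\rho^2V_r+2\rho\,\Delta_r+2\rho\,\langle W(u^{r+1}-\rho u^r),h^r\rangle,$$

*where*

$$\Delta_r=\rho(1-\rho)\langle Wg^*,x^r\rangle-\langle Wy^{r+1},\rho x^r+(1-\rho)x^*\rangle .$$

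*Proof.* Let $d=u^{r+1}-\rho u^r$. Then

$$2\rho\,W(Bu^{r+1}+Cu^r)=H(u^{r+1}+\rho u^r)+W(\rho B-C)d .$$

By (3.6), the symmetric part of $W(\rho B-C)$ is $W(\rho P-R)$, which is positive definite. Taking the inner product with $d$ and using (3.2), we obtain

$$\|u^{r+1}\|_H^2-\rho^2\|u^r\|_H^2\le2\rho\,\langle Wd,\,y^{r+1}-g^*+h^r\rangle . \tag{3.8}$$

We have $d=x^{r+1}-\rho x^r-(1-\rho)x^*$. The pairs $(x^{r+1},y^{r+1})$ and $(x^*,g^*)$ are complementary in each block, so

$$\langle Wd,y^{r+1}-g^*\rangle=\Delta_r-\langle Wg^*,x^{r+1}\rangle+\rho^2\langle Wg^*,x^r\rangle .$$

Substituting this into (3.8) proves the lemma. $\square$

A crude estimate of $\Delta_r$ already gives a bound with explicit constants.

**Theorem 3.6.** *For an ordered splitting with $C\neq0$, the exact iterates satisfy, for all $q$, all $x^0\in\mathcal K$, and all $k\ge1$,*

$$E_{\ell+k}\le\frac{60\,k^2\rho_*^{\,k-1}}{1-\mu}\,E_0 .$$

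*Proof.* Dropping the nonpositive term in $\Delta_r$ gives $2\rho\Delta_r\le\rho(1-\rho)V_r$. Hence $V_{r+1}\le\rho V_r$ by Lemma 3.5. By (3.7),

$$E_{\ell+k}\le\frac{8\rho^k}{(1-\mu)(\sqrt\rho-\sqrt{\rho_*})^2}\,E_0\qquad(\rho_*<\rho\le1).$$

If $\rho=\rho_*(1+1/k)^2$ is at most one, use this value, together with $\rho^k\le e^2\rho_*^k$ and $8e^2<60$. Otherwise $e^2\rho_*^k>1$, and the assertion follows from $E_{\ell+k}\le E_0$. $\square$

The error $E_r$ dominates a squared distance, so Theorem 3.6 gives the factor $\sqrt{\rho_*}$ for the iterates. Lemma 3.1 improves this to $\rho_*$, which is our main result.

**Theorem 3.7.** *Let $(B,C)$ be an ordered splitting of a symmetric positive definite matrix, with $C\ne0$. Fix $\eta\in(0,1)$, and suppose that the errors in Algorithm 1 satisfy*

$$\|h^r\|\le\zeta\eta^r\|x^{r+1}-x^r\|,$$

*as they do in the exact iteration.*

*(i) For each $\rho\in(\rho_*,1)$ there is a constant $c$, depending only on $\mathcal K,B,C,\zeta,\eta$, and $\rho$, such that*

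$$f(x^r)-f(x^*)\le c\,\rho^{2r}\big(f(x^0)-f(x^*)\big)$$

*for all $q\in\mathbb R^n$, all $x^0\in\mathcal K$, and all $r\ge0$.*

*(ii) For each $q$ and $x^0$, we have $f(x^r)-f(x^*)=O(r^2\rho_*^{2r})$ and $\|x^r-x^*\|=O(r\rho_*^{\,r})$.*

*(iii) $\rho_{\mathcal K}(B,C)=\rho_*$, and the supremum defining $\rho_{\mathcal K}(B,C)$ is attained.*

*Proof.* The constants $c_1,\dots,c_4$ below do not depend on $q$, $x^0$, $r$, or $\rho\in(\rho_*,1]$.

The sequence $E_r$ is nonincreasing. By (3.1) and (3.2), there is therefore a $c_1$ such that, for $r\ge1$, the number $\delta_r:=c_1\sqrt{E_{r-1}}$ bounds each of

$$\|u^r\|,\qquad\|u^{r+1}\|,\qquad\|y^r-g^*\|,\qquad\|y^{r+1}-g^*\| .$$

Theorem 3.2 gives $\delta_{r+1}\le\theta\delta_r$.

Let $p$ be the number of second-order cones in $\mathcal K$. Each of them contributes the two numbers defined from $g^*$ in Lemma 3.1. List these numbers as $s_1,\dots,s_{2p}$; they do not depend on $r$. When $\delta_r>0$, apply Lemma 3.1 in each cone to the pairs $(x^*,g^*)$, $(x^r,y^r)$, and $(x^{r+1},y^{r+1})$. Since $W$ acts on each cone as a scalar in $(0,1]$,

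$$\Delta_r\le26\,\delta_r^2\sum_{j=1}^{2p}\chi(s_j/\delta_r).$$

The term containing $h^r$ in Lemma 3.5 is at most $8\zeta\eta^r\delta_r^2$. Thus, for $r\ge1$,

$$V_{r+1}\le\rho^2V_r+\varepsilon_rE_{r-1},\qquad \varepsilon_r:=c_2\Big(\eta^r+\sum_{j=1}^{2p}\chi(s_j/\delta_r)\Big). \tag{3.9}$$

When $\delta_r=0$, we have $V_{r+1}=V_r=0$, and we put $\varepsilon_r=0$.

For any $s>0$, the ratios $s/\delta_r$ grow by a factor of at least $1/\theta$ at each step. Splitting the sum at the point where they pass $1$ gives

$$\sum_{r:\ \delta_r>0}\chi(s/\delta_r)\le\frac2{1-\theta}.$$

This bound does not depend on $s$, and it is trivial for $s=0$. Consequently

$$\sum_{r\ge1}\varepsilon_r\le c_3 . \tag{3.10}$$

Divide (3.9) by $\rho^{2r+2}$ and sum. For $r\ge1$ this gives

$$\rho^{-2r}V_r\le\rho^{-2}V_1+\rho^{-4}\sum_{j=0}^{r-2}\varepsilon_{j+1}\,\rho^{-2j}E_j .$$

Using (3.7), $E_1\le E_0$, and $\rho>\rho_*>0$, we obtain

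$$\big(\sqrt\rho-\sqrt{\rho_*}\big)^2\rho^{-2r}E_r\le c_4\Big(E_0+\sum_{j=0}^{r-2}\varepsilon_{j+1}\,\rho^{-2j}E_j\Big). \tag{3.11}$$

Taking $c_4\ge1$ makes this valid for $r=0$ as well.

Put $a=c_4(\sqrt\rho-\sqrt{\rho_*})^{-2}$. The discrete Gronwall inequality and (3.10) give

$$\rho^{-2r}E_r\le aE_0\prod_{j\ge1}(1+a\varepsilon_j)\le a\,e^{ac_3}E_0 .$$

This proves (i).

For (ii), fix $q$ and $x^0$. Since $\chi(s/\delta_r)\le\delta_r/s$ for $s>0$, the numbers $\varepsilon_r$ decay geometrically. Part (i), applied with a factor close enough to $\rho_*$, then shows that

$$\sum_{j\ge0}\varepsilon_{j+1}\,\rho_*^{-2j}E_j<\infty .$$

So the right side of (3.11) is bounded uniformly in $r$ and in $\rho\in(\rho_*,1]$. For large $r$, choose $\rho=\rho_*(1+1/r)^2$. This gives $E_r=O(r^2\rho_*^{2r})$, and (3.1) gives the bound on the iterates.

For (iii), part (ii) shows that $\rho_{\mathcal K}(B,C)\le\rho_*$. Lemma 3.3, applied to $S=\{1,\dots,m\}$ and to each singleton, shows that $\rho_*$ is attained. $\square$

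## 4. The BSOR method

By block SOR (BSOR) we mean the exact iteration with

$$B=\omega^{-1}D+L,\qquad C=(1-\omega^{-1})D+L^\top,\qquad 0<\omega<2. \tag{4.1}$$

One sweep solves in turn $m$ complementarity problems, with matrices $M_{ii}/\omega$.

### 4.1. The optimal relaxation parameter

Let $M$ be consistently ordered with $\mu>0$. Put

$$\omega_*=\frac2{1+\sqrt{1-\mu^2}},\qquad \kappa=\frac{1+\mu}{1-\mu},\qquad \tau=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Then $\kappa$ is the condition number of $D^{-1/2}MD^{-1/2}$, and $\omega_*-1=\tau^2$. Young's theorem ([12]; for blocks see [1] and [10, Chapter 4]) states that, for such a positive definite matrix and the splitting (4.1),

$$\operatorname{spr}(B^{-1}C)=\begin{cases}\frac14\Big(\omega\mu+\sqrt{\omega^2\mu^2-4(\omega-1)}\Big)^2,&0<\omega\le\omega_*,\\[4pt] \omega-1,&\omega_*\le\omega<2,\end{cases} \tag{4.2}$$

and that $\omega_*$ is the unique minimizer of this function.

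**Corollary 4.1.** *For consistently ordered $M$ with $\mu>0$, the worst-case factor of BSOR for (1.1) is given by (4.2). The unique parameter minimizing it is $\omega_*$. With $\omega=\omega_*$, for every $q$ and $x^0\in\mathcal K$,*

$$\|x^r-x^*\|=O(r\tau^{2r}),\qquad E_{\ell+k}\le30(\kappa+1)\,k^2\tau^{2k-2}E_0\quad(k\ge1).$$

*In particular, for $0<\varepsilon<1$, we have $E_r\le\varepsilon E_0$ after $\ell+O(\sqrt\kappa\log(2\kappa/\varepsilon))$ sweeps, with an absolute implied constant.*

*Proof.* Here $P^{-1}R=(\omega-1)I$ and $\det(B^{-1}C)=(\omega-1)^n$. Hence $\rho_*=\operatorname{spr}(B^{-1}C)$. Apply Theorems 3.6 and 3.7, using $1/(1-\mu)=(\kappa+1)/2$ and $\tau\le e^{-2/\sqrt\kappa}$. $\square$

The prefactor $r$ cannot be removed. Take $\mathcal K=\mathbb R_+\times\mathbb R_+$ and

$$M=\begin{pmatrix}1&-\mu\\-\mu&1\end{pmatrix}.$$

At $\omega=\omega_*$, the matrix $-B^{-1}C$ has the double eigenvalue $\tau^2$ and is not diagonal. The construction in Lemma 3.3 then gives errors of exact order $r\tau^{2r}$.

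The same example shows why Theorem 3.2 does not suffice. Taking $d=(0,1)$ and $h=0$ in the definition of $\theta$ gives $1-\theta^2\le\omega(2-\omega)(1-\mu^2)$. Thus $\theta\ge\mu=(\kappa-1)/(\kappa+1)$ for every $\omega$.

### 4.2. The necessity of consistent ordering

**Theorem 4.2.** *Fix $\mathcal K$ with its partition, a parameter $\omega\in(0,2)$, and a graph $G$ on $\{1,\dots,m\}$. The following are equivalent.*

*(a) $G$ is consistently ordered.*

*(b) For every symmetric positive definite $M$ with pattern $G$, the splitting (4.1) satisfies $\rho_{\mathcal K}(B,C)=\operatorname{spr}(B^{-1}C)$.*

*Proof.* That (a) implies (b) follows from Theorem 3.7 and the determinant argument in Corollary 4.1. The case $C=0$ is trivial.

Suppose that (a) fails. If every cycle of $G$ had equally many ascending and descending steps, we could define levels by adding $\pm1$ along paths. So some cycle $i_0,i_1,\dots,i_k,i_0$, with $k\ge2$, is unbalanced. Assign levels to its vertices so that (2.2) holds along the path $i_0,\dots,i_k$. Then

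$$s:=\operatorname{sign}(i_0-i_k)-\ell_{i_0}+\ell_{i_k}\ne0 .$$

Select one coordinate in each of these blocks. Let $M$ be the identity, except for symmetric entries linking the selected coordinates. These entries are $-t$ on the edges of the path $i_1,\dots,i_k$, $\varepsilon$ on the edge $\{i_0,i_1\}$, and $-\varepsilon$ on the edge $\{i_0,i_k\}$. The other coordinates only contribute the eigenvalue $1-\omega$ to $-B^{-1}C$, so we omit them.

Let $T$ be the adjacency matrix of the path on $k$ vertices. Its eigenvalues are $2\cos(j\pi/(k+1))$ for $1\le j\le k$, and an eigenvector $v$ for the largest one has $v_1=v_k\ne0$. Choose $t>0$ so that the largest eigenvalue $\nu_0$ of $tT$ satisfies $\nu_0<1$ and $\omega^2\nu_0^2>4(\omega-1)$. Then $M$ is positive definite for small $\varepsilon$.

The eigenvalues of $-B^{-1}C$ are the zeros of $p_\varepsilon(\lambda)=\det(\lambda B+C)$. The leading coefficient of this polynomial is $\omega^{-k-1}>0$. For $\lambda>0$, conjugation by $\operatorname{diag}(\lambda^{-\ell_i/2})$ gives

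$$p_\varepsilon(\lambda)=\det\begin{pmatrix}a&\varepsilon\sqrt\lambda\,(e_1-\lambda^{s/2}e_k)^\top\\ \varepsilon\sqrt\lambda\,(e_1-\lambda^{-s/2}e_k)&aI-t\sqrt\lambda\,T\end{pmatrix},\qquad a=\frac{\lambda+\omega-1}\omega .$$

The zeros of $p_0$ are therefore $1-\omega$ and the squares of the roots of $z^2-\omega\nu z+\omega-1$, where $\nu$ runs over the positive eigenvalues of $tT$. Let $\lambda_0$ be the square of the larger root for $\nu=\nu_0$. By the choice of $t$, it is a simple zero in $(0,1)$, and all other zeros have smaller modulus.

For $S=\{i_1,\dots,i_k\}$, the lower right block shows that $\operatorname{spr}(B_{SS}^{-1}C_{SS})=\lambda_0$, whatever $\varepsilon$ is. Lemma 3.3 gives $\rho_{\mathcal K}(B,C)\ge\lambda_0$.

At $\lambda=\lambda_0$, the lower right block equals $\sqrt{\lambda_0}\,(\nu_0I-tT)$. It is positive semidefinite with kernel spanned by $v$, so its adjugate is $c\,vv^\top$ with $c>0$. Hence, for $\varepsilon\ne0$,

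$$p_\varepsilon(\lambda_0)=-c\,\varepsilon^2\lambda_0\,v_1^2\,\big(1-\lambda_0^{s/2}\big)\big(1-\lambda_0^{-s/2}\big)>0 .$$

On the other hand, $p_0$ is negative just to the left of $\lambda_0$. For small $\varepsilon\neq0$, the unique zero of $p_\varepsilon$ near $\lambda_0$ thus lies to the left of $\lambda_0$. By continuity, the remaining zeros still have modulus below $\lambda_0$. Therefore

$$\operatorname{spr}(B^{-1}C)<\lambda_0\le\rho_{\mathcal K}(B,C),$$

and (b) fails. $\square$

### 4.3. Arbitrary positive definite matrices

Every problem (1.1) is equivalent to a consistently ordered problem of twice the size. For linear equations, Golub and Varga [3] used this doubling to identify SOR with the second-order Richardson iteration, also known as the heavy ball method [9]. The identification survives the addition of cone constraints.

**Corollary 4.3.** *Let $M$ be any symmetric positive definite matrix with extreme eigenvalues $\lambda_1<\lambda_n$. Put $\kappa=\lambda_n/\lambda_1$ and $\tau=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Starting from $z^{-1}=z^0\in\mathcal K$, let*

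$$z^{k+1}=\Pi_{\mathcal K}\Big(z^k-\frac4{(\sqrt{\lambda_1}+\sqrt{\lambda_n})^2}\,(Mz^k+q)+\tau^2(z^k-z^{k-1})\Big), \tag{4.3}$$

*where $\Pi_{\mathcal K}$ is the Euclidean projection. Then $\|z^k-x^*\|=O(k\tau^k)$ for every $q$ and $z^0$. Moreover, for all $k\ge1$,*

$$f\Big(\frac{z^{2k+1}+z^{2k+2}}2\Big)-f(x^*)\le30(\kappa+1)\,k^2\tau^{2k-2}\big(f(z^0)-f(x^*)\big).$$

*Proof.* Let $\beta=(\lambda_1+\lambda_n)/2$. Consider the problem on $\mathcal K\times\mathcal K$, partitioned into two blocks, with data

$$\hat M=\begin{pmatrix}\beta I&M-\beta I\\M-\beta I&\beta I\end{pmatrix},\qquad \hat q=\begin{pmatrix}q\\q\end{pmatrix}.$$

Its objective is

$$\hat f(z',z)=2f\Big(\frac{z'+z}2\Big)+\tfrac14\|z-z'\|_{2\beta I-M}^2 . \tag{4.4}$$

Thus $\hat M$ is positive definite and the solution is $(x^*,x^*)$. The matrix $\hat M$ is consistently ordered, with $\ell=1$ and $\mu=(\kappa-1)/(\kappa+1)$.

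Write the $r$th BSOR iterate as $(z^{2r-1},z^{2r})$. Each half sweep reads

$$z^{k+1}=\Pi_{\mathcal K}\Big(\omega z^k-\frac\omega\beta(Mz^k+q)-(\omega-1)z^{k-1}\Big).$$

For $\omega=\omega_*=1+\tau^2$ this is (4.3). Both assertions now follow from Corollary 4.1 and (4.4). $\square$

The number $\tau$ is the asymptotic factor of the Chebyshev iteration for $Mx=-q$. Corollary 4.3 obtains it for (1.1) with one matrix-vector product and one projection per step. The quadratic objective matters here: with the same parameters, the heavy ball method can fail to converge on smooth strongly convex functions [5].

## 5. Conclusion

For every regular splitting of a symmetric positive definite matrix, the linear convergence proved in [13] holds from the first step, with an explicit and optimal one-step factor. For ordered splittings, the worst-case R-linear factor is $\rho_*$, and every larger factor holds uniformly over all $q$, including degenerate problems. For BSOR, the consistently ordered patterns are exactly those on which cone constraints never worsen the factor of the linear iteration.

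Two restrictions remain. Theorem 3.7 needs symmetric diagonal blocks in $B$, so the nonsymmetric triangular and Hessenberg blocks used in the implementation of [13] are covered by Theorem 3.2 only. Also, the constant in Theorem 3.7(i) depends on the number of cones, while the explicit bound of Theorem 3.6 has only half the exponent. We do not know the best exponent that is valid with constants independent of the number of cones.

## References

[1] R. J. Arms, L. D. Gates, and B. Zondek, *A method of block iteration*, J. Soc. Indust. Appl. Math., 4 (1956), pp. 220–229.

[2] C. W. Cryer, *The solution of a quadratic programming problem using systematic overrelaxation*, SIAM J. Control, 9 (1971), pp. 385–392.

[3] G. H. Golub and R. S. Varga, *Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Parts I and II*, Numer. Math., 3 (1961), pp. 147–168.

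[4] S. Hayashi, T. Yamaguchi, N. Yamashita, and M. Fukushima, *A matrix-splitting method for symmetric affine second-order cone complementarity problems*, J. Comput. Appl. Math., 175 (2005), pp. 335–353.

[5] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016), pp. 57–95.

[6] X. Li, T. Zhao, R. Arora, H. Liu, and M. Hong, *On faster convergence of cyclic block coordinate descent-type methods for strongly convex minimization*, J. Mach. Learn. Res., 18 (2018), no. 184.

[7] J. Liang, J. Fadili, and G. Peyré, *Activity identification and local linear convergence of forward–backward-type methods*, SIAM J. Optim., 27 (2017), pp. 408–437.

[8] Z.-Q. Luo and P. Tseng, *On the linear convergence of descent methods for convex essentially smooth minimization*, SIAM J. Control Optim., 30 (1992), pp. 408–425.

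[9] B. T. Polyak, *Some methods of speeding up the convergence of iteration methods*, USSR Comput. Math. Math. Phys., 4 (1964), no. 5, pp. 1–17.

[10] R. S. Varga, *Matrix Iterative Analysis*, 2nd ed., Springer, Berlin, 2000.

[11] P.-W. Wang and C.-J. Lin, *Iteration complexity of feasible descent methods for convex optimization*, J. Mach. Learn. Res., 15 (2014), pp. 1523–1548.

[12] D. M. Young, *Iterative methods for solving partial difference equations of elliptic type*, Trans. Amer. Math. Soc., 76 (1954), pp. 92–111.

[13] L.-H. Zhang and W. H. Yang, *An efficient matrix splitting method for the second-order cone complementarity problem*, SIAM J. Optim., 24 (2014), pp. 1178–1205.

[14] *Safeguarded spectral acceleration of projected splitting methods for linear complementarity problems*, preprint, arXiv:2612.14507, 2026.
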